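\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cum}[2]{\left\langle #1\right\rangle_{#2}}

\begin{document}

\title{Aligning across signal levels: The generalized degrees of freedom of generic multi-pair bidirectional MIMO relay networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-antenna relay that serves any number of pairs of users is considered, where each pair exchanges two independent messages. There are no direct links, the channels are constant and known at all nodes, and all encoders may be adaptive. The numbers of antennas are arbitrary. In each hop every antenna has its own strength exponent, and the gain of a link is scaled by the strengths of its two ends. For almost all channel matrices and all exponents, the generalized degrees of freedom region is determined, both for a full-duplex relay and for a half-duplex relay with a fixed schedule. The region is the intersection of an uplink and a downlink polytope, which are described by the same finite linear program. The cut-set upper-bound is not tight in general, and treating the signal levels separately is suboptimal. The optimal strategy aligns the signals of different pairs across signal levels. It is first developed for a layered deterministic network and then carried over to the Gaussian network. The converse applies a Brascamp--Lieb type inequality at every level. A closed form is obtained for a family of networks with one strong and one weak user in each pair.
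\end{abstract}

\section{Introduction}

Two-way communication goes back to Shannon~\cite{Shannon}. When two nodes communicate through a relay~\cite{Rankov}, the relay does not need their messages. It is enough to forward the difference of the messages, since each node can remove its own. Lattice codes allow the relay to decode such a combination directly~\cite{WNPS}, and for one pair of single-antenna users they come within $1/2$ bit of capacity~\cite{NCL}.

\subsection{System under investigation}

Sezgin, Avestimehr, Khajehnejad and Hassibi~\cite{SAKH} asked how a relay should be shared by several pairs whose links have different strengths. In the linear shift deterministic model of~\cite{ADT}, they showed that the cut-set bound is tight for any number of pairs. It is achieved by divide-and-conquer relaying, which gives each signal level to a single pair. For two Gaussian pairs they came within $3$ bits per user of the cut-set bound, and this gap was later reduced to $1/2$ bit~\cite{YXLL}. All nodes in these works have one antenna.

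For multi-antenna nodes, attention has centered on the degrees of freedom (DoF), starting from signal space alignment~\cite{LLC}; see also~\cite{TY,Wang}. For $K$ pairs with $M$ antennas per user and $N$ at the relay, Liu and Tao~\cite{LT} gave an upper bound on the sum DoF and showed that it is tight when $N/M\le 2+2/K$ or $N/M\ge 2K-2$. Liu, Tao and Yuan~\cite{LTY} found the DoF region for two pairs with arbitrary antenna numbers. The DoF metric treats all links as equally strong. It therefore removes the signal levels, whose allocation is the subject of~\cite{SAKH}.

We study the question of~\cite{SAKH} with multiple antennas and unequal strengths together. Our metric is the generalized degrees of freedom (GDoF)~\cite{ETW}, which describes capacity to first order when the link strengths grow as different powers of a parameter $P$.

\subsection{Main contributions}

We determine the GDoF region for any number of pairs and any numbers of antennas (Theorem~\ref{thm:main}). Each antenna, at a user or at the relay, has its own exponent in each hop, and the exponent of a link is the difference of those of its two ends. The result holds for almost all constant channel matrices. It extends to a half-duplex relay with a fixed schedule (Corollary~\ref{cor:hd}).

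The answer cannot be assembled by solving an equal-strength problem at each level. A level at which only one user of each pair is heard may carry more streams than the relay can resolve. The unresolved observation is still useful, because it cancels interference at lower levels. The region is accordingly described by constraints on \emph{partial sums} over the levels. Corollary~\ref{cor:nf} evaluates it for a family of networks with one strong and one weak user per pair, and finds the strength at which the cut-set bound becomes tight.

Several of our tools are known. Combining slots with matching channel matrices is the idea of ergodic and computation alignment~\cite{NGJV,NNW}. The passage to constant channels uses the monomial constellations of real interference alignment~\cite{MOMK,MA,NW}. The rank of our scheme is computed with the theory of non-commutative rank~\cite{FR,IQS,DM}. The converse adapts the induction of Bennett, Carbery, Christ and Tao~\cite{BCCT}, and it handles adaptive users by an argument in the spirit of dependence balance~\cite{HW}. What is new is the region, the scheme with its decodability proof (Lemma~\ref{lem:hall}), and the level-by-level converses that meet it.

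Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:det} constructs the scheme for a layered deterministic network, and Section~\ref{sec:trans} transfers it to the Gaussian network. Section~\ref{sec:conv} proves the converse, and Section~\ref{sec:conc} concludes.

\section{Multi-pair bidirectional MIMO relay network}\label{sec:model}

\subsection{System model}

There are $K$ pairs $(A_i,B_i)$. We use $i$ for pairs and $j$ for users. The partner of $j$ is $\bar j$, and its pair is $i(j)$. User $j$ has $M_j$ antennas, $M_\Sigma=\sum_jM_j$, and the relay has $N$ antennas. Let $x$ and $y$ stack the inputs and the outputs of all users. The two hops are
\begin{equation}\label{eq:channel}
y_R=P^{-\beta/2}HP^{\alpha/2}x+z_R,\qquad
y=P^{\tilde\alpha/2}G^TP^{-\tilde\beta/2}x_R+z .
\end{equation}
Here $H,G\in\C^{N\times M_\Sigma}$ are constant and known everywhere. The vectors $\alpha,\tilde\alpha\in\mathbb R_+^{M_\Sigma}$ and $\beta,\tilde\beta\in\mathbb R_+^N$ are the exponents, and $P^{\alpha/2}$ is the diagonal matrix with entries $P^{\alpha_c/2}$. Each node has unit average power, and all noise samples are independent $\mathcal{CN}(0,1)$. The usual model, with one path loss per user and hop, has $\beta=\tilde\beta=0$ and one exponent shared by the antennas of each user.

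User $j$ sends an independent uniform message $W_j$ of rate $R_j$ to $\bar j$. Its input may depend on $W_j$ and on its past outputs. The relay's input depends on its past outputs. We write $W_i=(W_{A_i},W_{B_i})$, and $W$ for all messages. The GDoF region is the closure of the set of limits $d_j=\lim_{P\to\infty}R_j(P)/\log P$ of achievable rates. We put $\bar d_j=d_{\bar j}$. The relay is full-duplex unless stated otherwise.

\subsection{Cut-set upper-bound and a motivating example}

Take a set of users with at most one from each pair. By the cut-set bound, their sum rate is at most the capacity of the MIMO channel from this set to the relay. It is also at most the capacity from the relay to their partners.

Suppose that $K$ is even, the users have one antenna, and $N=2$. For the moment, ignore the noise and let the channel vary from slot to slot in a known, generic way. In a \emph{high} slot only the users $A_i$ are heard, and in a \emph{low} slot all users are heard. User $A_i$ holds a symbol $u_i$ and $B_i$ holds $v_i$.

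We use one high slot, with channel vectors $c_i\in\C^2$. Each $A_i$ sends $u_i$, and the relay obtains $y_0=\sum_ic_iu_i$. In a low slot with channel vectors $h_{A_i},h_{B_i}$, write $c_i=\phi_ih_{A_i}+\phi_i'h_{B_i}$. Let $A_i$ send $\phi_iu_i$ and let $B_i$ send $\phi_i'v_i$. The output $y_1$ then satisfies
\[
y_0-y_1=\sum_i\phi_i'h_{B_i}\,(u_i-v_i).
\]
Every low slot thus gives two generic equations in the $K$ differences alone, and $K/2$ low slots determine them all. This meets the cut-set bound for the users $B_i$.

All pairs share every slot in this scheme. For $K>2$ the high slot cannot be decoded. It helps because the same two-dimensional interference is reproduced in every low slot. The next definition lists the ways in which interference can be confined to few dimensions.

\subsection{GDoF region}

A collection of complex matrices is \emph{generic} if its entries are algebraically independent over $\mathbb Q$.

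\begin{defn}
An \emph{alignment} for matrices $H_i$ of size $b\times m_i$, $i=1,\dots,K$, consists of subspaces $E\subseteq\C^b$ and $E_i\subseteq\C^{m_i}$ with $H_iE_i\subseteq E$ for all $i$. Its \emph{type} is
\[
(s;r_1,\dots,r_K)=(\dim E;\dim E_1,\dots,\dim E_K).
\]
The polytope $\Pi(b;m)$ is the convex hull of the types that occur for generic matrices.
\end{defn}

The existence of an alignment of a given type is a first-order condition on the entries. Hence all generic matrices have the same types. Since any $E_i$ can be replaced by $0$, the polytope is closed under decreasing any $r_i$ to a smaller non-negative value.

Consider one hop, with exponents $(\alpha,\beta)$. Let $0=\tau_0<\tau_1<\dots<\tau_L$ be the distinct values among $0$ and these exponents. \emph{Layer} $l$ is the interval $(\tau_{l-1},\tau_l]$, and its width is $w_l=\tau_l-\tau_{l-1}$. A user antenna $c$ is \emph{active} in layer $l$ if $\alpha_c\ge\tau_l$. A relay antenna $\nu$ is active if $\beta_\nu\le\tau_{l-1}$. Let $a_j(l)$ and $b(l)$ count the active antennas of user $j$ and of the relay, and put $m_i(l)=a_{A_i}(l)+a_{B_i}(l)$. For any function $u$ of the layer, define the partial sums
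\[
\cum{u}{l}=\sum_{k=1}^lw_k\,u(k).
\]

\begin{defn}
The \emph{hop region} $\mathcal H(\alpha,\beta)$ is the set of $d\in\mathbb R_+^{2K}$ for which there exist loads $\lambda_j(l)$ and points $(s(l);r(l))\in\Pi(b(l);m(l))$ such that, for all $j$ and $l$,
\begin{align}
&0\le\lambda_j(l)\le a_j(l),\qquad d_j\le\cum{\lambda_j}{L},\label{eq:a}\\
&\cum{r_{i(j)}}{l}\le\cum{\lambda_j}{l},\label{eq:b}\\
&\cum{\textstyle\sum_j\lambda_j-\sum_ir_i+s}{l}\le\cum{b}{l}.\label{eq:c}
\end{align}
\end{defn}

Informally, user $j$ places $\lambda_j(l)$ streams in layer $l$. Pair $i$ leaves $r_i(l)$ dimensions unresolved, and the unresolved parts of all pairs together occupy only $s(l)$ dimensions at the relay. By~\eqref{eq:b}, either user of a pair can remove that pair's ambiguity. By~\eqref{eq:c}, the signals in the lowest $l$ layers fit into those layers.

\begin{theorem}\label{thm:main}
For all $K$, $N$ and $(M_j)$ there is a Lebesgue-null set of matrices such that, whenever $H$ and $G$ lie outside it, the GDoF region of~\eqref{eq:channel} is, for all exponents,
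\[
\bigl\{d:\ d\in\mathcal H(\alpha,\beta),\ \ \bar d\in\mathcal H(\tilde\alpha,\tilde\beta)\bigr\}.
\]
It is achieved with non-adaptive encoders at the users.
\end{theorem}

The reciprocal case $G=H$ is included. The proof, given in Sections~\ref{sec:det}--\ref{sec:conv}, also yields the following.

\begin{coro}\label{cor:hd}
Suppose that the relay listens during a fraction $\Delta\in(0,1)$ of the time and transmits during the rest, on a schedule fixed in advance. For the same matrices, the GDoF region is
\[
\bigl\{d:\ d\in\Delta\mathcal H(\alpha,\beta),\ \ \bar d\in(1-\Delta)\mathcal H(\tilde\alpha,\tilde\beta)\bigr\}.
\]
\end{coro}

We now evaluate the region in a case that contains the example above.

\begin{coro}\label{cor:nf}
Let every user have $M$ antennas, and let $N=2hM$ for an integer $1\le h\le K$. In both hops, let the exponents be $0$ at the relay, $1$ at each $B_i$, and $\mu\ge1$ at each $A_i$. For almost all matrices, the largest GDoF that all users achieve simultaneously is
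\begin{equation}\label{eq:nf}
\min\Bigl\{M,\ \frac NK,\ \frac{(1+\mu)MN}{2KM+N}\Bigr\}.
\end{equation}
\end{coro}

\begin{proof}
Let $d$ be the common value. In layer $1$, the $N$ columns of any $h$ pairs are independent. Averaging over the sets of $h$ pairs gives $s(1)\ge\frac hK\sum_ir_i(1)$. By~\eqref{eq:b}, $r_i(1)\le\lambda_{A_i}(1)$. Hence~\eqref{eq:c} implies
\[
\sum_i\Bigl(\lambda_{B_i}(1)+\frac hK\lambda_{A_i}(1)\Bigr)\le N .
\]
By~\eqref{eq:a}, $M\ge\lambda_{B_i}(1)\ge d$ and $\lambda_{A_i}(1)\ge t$, where $t=(d-(\mu-1)M)^+$. Thus $d\le M$ and $Kd+ht\le N$, which says that $d$ is at most~\eqref{eq:nf}.

Conversely, suppose that these two inequalities hold. In layer $1$ take $\lambda_{B_i}=d$, $\lambda_{A_i}=r_i=t$ and $s=ht$. If $\mu>1$, take $\lambda_{A_i}=r_i=(d-t)/(\mu-1)\le M$ and $s=2hr_i\le N$ in layer $2$. In each layer $(s;r)$ is a fraction of the type $(N;m(l))$, and \eqref{eq:a}--\eqref{eq:c} hold.
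\end{proof}

\subsection{Remarks}

The cut-set bound in Corollary~\ref{cor:nf} is $\min\{M,N/K\}$. For $KM\ge N$ it is therefore tight exactly when $\mu\ge1+N/(KM)$. Suppose instead that \eqref{eq:b} and \eqref{eq:c} were imposed on each layer separately. Layer $2$ would then have $r_i=0$ and total load at most $N$, and the same computation shows that the cut-set bound would require $\mu\ge2$. At $\mu=1$, \eqref{eq:nf} meets the upper bound of~\cite[Theorem~2]{LT}.

With single antennas and $\beta=0$, a divide-and-conquer assignment of levels is a solution of \eqref{eq:a}--\eqref{eq:c} with $s=0$. In that case Theorem~\ref{thm:main} returns the region of~\cite[Theorem~1]{SAKH}.

The polytope $\Pi$ can be computed from the antenna numbers by integer arithmetic. For $e=(s;r)$ and $e'=(s';r')$ let
\[
\chi(e',e)=s's+\sum_ir_i'r_i-s\sum_ir_i' .
\]
By Schofield's recursion~\cite{Schofield}, an integer vector $0\le e\le(b;m)$ is a type for $(b;m)$ if and only if $\chi(e',(b;m)-e)\ge0$ for every type $e'$ for the dimensions $e$. Our proofs do not use this.

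\section{Layered deterministic relay network}\label{sec:det}

\subsection{System model}

Fix one hop and a prime $p$. Let $\F$ be the algebraic closure of $\F_p$, and put $D=NM_\Sigma$. In this section and in Appendix~\ref{app:hall}, $H$ denotes a matrix in $\F_p^{N\times M_\Sigma}$. For any $N\times M_\Sigma$ matrix, $H^{(l)}=[H^{(l)}_1,\dots,H^{(l)}_K]$ denotes the submatrix of rows and columns that are active in layer $l$, with the columns grouped by pairs.

The \emph{slot} $(l,H)$ is one use of the noiseless channel $x\mapsto H^{(l)}x$ over $\F$. A scheme has \emph{length} $n$ if it uses each slot $(l,H)$ at most $nw_lp^{-D}$ times.

In a \emph{linear exchange}, each user holds a two-way vector and a one-way vector. The two-way vectors of partners have the same length. Each user precodes its own vectors linearly. The relay recovers, linearly, all one-way vectors and the difference of the two-way vectors of every pair.

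\begin{theorem}\label{thm:det}
Let $d\in\mathcal H(\alpha,\beta)$ and $\epsilon>0$. For every sufficiently large $p$ there is a linear exchange, of some length $n$, in which each user $j$ holds at least $n(d_j-\epsilon)$ symbols.
\end{theorem}

\subsection{Encoding at the nodes}

Fix a solution of \eqref{eq:a}--\eqref{eq:c}. Write $(s(l);r(l))=\sum_e\theta_{l,e}\,e$ as a convex combination of the vertices $e$ of $\Pi(b(l);m(l))$. The symbols are organized in \emph{templates}. Each template $g$ has a weight $\omega_g$ and a state space $S_g$.

A \emph{two-way template} is a triple $g=(l,e,C)$. Here $e=(s;r)$ is a vertex for layer $l$, and $C=(C_1,\dots,C_K)$ with $C_i\in\F_p^{s\times r_i}$. Its weight is
\[
\omega_g=w_l\,\theta_{l,e}\,p^{-s\sum_ir_i}.
\]
In one copy of $g$, user $A_i$ holds $u_i\in\F^{r_i}$ and $B_i$ holds $v_i\in\F^{r_i}$. The state of the copy is
\[
(\gamma;f)=\Bigl(\sum_iC_iv_i;\ u_1-v_1,\dots,u_K-v_K\Bigr)\in S_g=\F^s\oplus\bigoplus_i\F^{r_i}.
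\]

A \emph{map} of $g$ into a slot $(k,H)$, in any layer $k$, consists of linear maps $\phi_0:\F^s\to\F^{b(k)}$ and $\phi_i:\F^{r_i}\to\F^{m_i(k)}$ with
\[
H_i^{(k)}\phi_i=\phi_0C_i\qquad\text{for all }i.
\]
These maps form a linear space. Let $Q_j$ be the coordinate projection onto the active antennas of user $j$, so that $Q_{A_i}+Q_{B_i}=I$. Given a map, $A_i$ sends $Q_{A_i}\phi_iu_i$ and $B_i$ sends $Q_{B_i}\phi_iv_i$. The relay receives
\begin{equation}\label{eq:rx}
\phi_0\gamma+\sum_iH_i^{(k)}Q_{A_i}\phi_if_i ,
\end{equation}
which is a linear function of the state.

Each user $j$ also has one \emph{one-way template}. Its state is a single symbol, which the user may send in any slot along any vector on its active antennas. Its weight is $\omega_j=\cum{\lambda_j-r_{i(j)}}{L}$, which is non-negative by~\eqref{eq:b}. Counted with weights, user $j$ holds $\cum{r_{i(j)}}{L}+\omega_j=\cum{\lambda_j}{L}\ge d_j$ symbols.

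\subsection{Uplink: Decoding at the relay}

Choose a subspace $Z_g\subseteq S_g$ for every template of either kind. Let $Y(l,H)\subseteq\F^{b(l)}$ be the span of all signals that states in these subspaces can produce in slot $(l,H)$, over all maps and all beamforming vectors. The main step is to show that no such choice is compressed appreciably.

\begin{lemma}\label{lem:hall}
Let $H$ be uniform on $\F_p^{N\times M_\Sigma}$. As $p\to\infty$, uniformly in the subspaces $Z_g$,
\[
\sum_g\omega_g\dim Z_g\le\sum_lw_l\,\Ex\dim Y(l,H)+o(1).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hall}.
\end{proof}

We combine this with the following characterization of non-commutative rank~\cite{FR,IQS} (see also~\cite[Lemma~1.8]{DM}). Let $\mathcal M$ be a linear space of matrices over an infinite field $\F$. Put
\[
\delta=\max_Z\,(\dim Z-\dim\mathcal MZ),
\]
where $Z$ ranges over the subspaces of the domain and $\mathcal MZ$ is the span of all images of $Z$. Then for some $t\ge1$ the space $\mathcal M\otimes\F^{t\times t}$ contains a matrix whose kernel has dimension $t\delta$.

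\begin{proof}[Proof of Theorem~\ref{thm:det}]
Take $p$ so large that the error term in Lemma~\ref{lem:hall} is at most $\epsilon/5$. Then take $n$ large. Use $\lfloor n\omega_g\rfloor$ copies of each template and $\lfloor nw_lp^{-D}\rfloor$ copies of each slot. For every copy of a template and every copy of a slot, choose a map or a beamforming vector freely, and let the users add the resulting signals. The matrices that take all states to all outputs of the relay form a linear space $\mathcal M$.

Given a subspace $Z$ of the domain, let $Z_g$ be the sum of its projections onto the copies of $g$. Then $\dim Z\le n\sum_g\omega_g\dim Z_g$. Since the blocks of $\mathcal M$ are chosen separately, $\mathcal MZ$ is the direct sum of the spaces $Y(l,H)$ over all copies of all slots. Lemma~\ref{lem:hall} gives $\delta\le2\epsilon n/5$, after allowing for rounding.

The space $\mathcal M\otimes\F^{t\times t}$ is the same construction with $t$ times as many copies. Hence there is a scheme of length $tn$ in which the relay learns the states up to a subspace of dimension at most $2\epsilon tn/5$. Project this subspace onto the difference coordinates of pair $i$, and restrict both two-way vectors of that pair to a complement of the projection. Treat the one-way vectors in the same way. The relay now recovers all required vectors exactly. Each user loses at most $4\epsilon tn/5$ symbols through the restriction, and less than $\epsilon tn/5$ through rounding.
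\end{proof}

\subsection{Downlink: Decoding at the nodes}\label{sec:down}

A downlink slot is one use of $x_R\mapsto(H^{(l)})^Tx_R$. Take a linear exchange for the exponents $(\tilde\alpha,\tilde\beta)$ and the tuple $\bar d$, and transpose it. The transposed decoder is the relay's precoder, and the transposed precoders are the users' decoders. The transpose of $(u,v)\mapsto u-v$ is $f\mapsto(f,-f)$. So the relay can deliver one common vector to both users of each pair, and one private vector to each user. User $j$ receives at least $n(d_{\bar j}-\epsilon)$ symbols in total.

The two hops fit together even if their two-way vectors have different lengths. Pad the messages with zeros. In the uplink, each user puts the first symbols of its message in its two-way vector and the rest in its one-way vector. The relay can then compute the whole of $W_{A_i}-W_{B_i}$. In the downlink, it sends the first symbols of this difference in the common vector. Any further symbols that a user needs go in that user's private vector. Each user finally removes its own message.

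\section{Transition from the deterministic model to the Gaussian model}\label{sec:trans}

We now show that one constant channel can imitate all the slots of Section~\ref{sec:det}. We write $\hat H$ for matrices over $\F_p$, and put $n_p=(p+1)^D$ and $\Gamma=Dp$.

\begin{lemma}\label{lem:emul}
For almost every $H\in\C^{N\times M_\Sigma}$, every prime $p$ and all exponents, one use of the Gaussian uplink provides
\[
q_l=\Bigl\lfloor\frac{w_l\log P}{(n_p+2)\log\Gamma}\Bigr\rfloor
\]
copies of every slot $(l,\hat H)$ with inputs in $\F_p$. The error probability tends to zero as $P\to\infty$, uniformly in the inputs. The same holds for the downlink.
\end{lemma}

\begin{proof}
We use a theorem of Kleinbock~\cite[Theorem~1.1]{Kleinbock}. Suppose that $1,f_1,\dots,f_k$ are holomorphic and linearly independent over $\mathbb R$, and that $v>(k-1)/2$. Then at almost every point, $|q_0+q\cdot f|\le\|q\|_\infty^{-v}$ has finitely many integer solutions.

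Apply this to the $n_p$ monomials of degree at most $p$ in each of the $D$ entries of $H$. For almost every $H$ there is a $c_1>0$ with
\begin{equation}\label{eq:dio}
|\Phi(H)|\ge c_1\|\Phi\|^{-(n_p-1)/2}
\end{equation}
for every nonzero integer combination $\Phi$ of these monomials. Here $\|\Phi\|$ is the largest modulus of a coefficient.

Fix a layer $l$ and an active transmit antenna $c$. Its inputs to the $k$-th copies of the slots $(l,\hat H)$ form a function of $\hat H\in\F_p^D$. Represent this function by a polynomial $\Phi_{c,k}$ of degree less than $p$ in each variable, with coefficients in $\{0,\dots,p-1\}$. Put
\[
\Phi_c=\sum_{k=0}^{q_l-1}\Gamma^k\Phi_{c,k},\qquad \xi_{c,l}=\Gamma^{-q_l}\Phi_c(H).
\]
The numbers $\xi_{c,l}$ are bounded independently of $P$.

At receive antenna $\nu$ they combine to $\Gamma^{-q_l}\Phi(H)$, where $\Phi=\sum_ch_{\nu c}\Phi_c$ as a polynomial. No carries occur, so the base-$\Gamma$ digits of the coefficients of $\Phi$ give the polynomials $\sum_ch_{\nu c}\Phi_{c,k}$. Reducing these modulo $p$ and evaluating at $\hat H$ gives the outputs of the slots. By~\eqref{eq:dio}, distinct $\Phi$ give points at distance at least
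\[
c_1\Gamma^{-q_l(n_p+1)/2}\ge c_1P^{-w_l/2+\delta_l},\qquad \delta_l=\frac{w_l}{2(n_p+2)}>0 .
\]

In the uplink, set $P^{\alpha_c/2}x_c=c_2\sum_lP^{\tau_l/2}\xi_{c,l}$, summed over the layers in which $c$ is active. A small constant $c_2$ meets the power constraint. Relay antenna $\nu$ scales its output by $P^{\beta_\nu/2}$ and decodes its active layers from the top down. In layer $l$ the minimum distance has order at least $P^{\tau_{l-1}/2+\delta_l}$. The lower layers and the noise have order at most $P^{\tau_{l-1}/2}$. So the error probability vanishes.

In the downlink, use $G$ in place of $H$ and omit the tildes. Set $P^{-\beta_\nu/2}x_{R,\nu}=c_2\sum_lP^{-\tau_{l-1}/2}\xi_{\nu,l}$, summed over the layers in which $\nu$ is active. User antenna $c$ scales its output by $P^{-\alpha_c/2}$ and decodes its active layers in the order $1,2,\dots$. In layer $l$ the minimum distance has order at least $P^{-\tau_l/2+\delta_l}$. The later layers and the noise have order at most $P^{-\tau_l/2}$.
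\end{proof}

\begin{proof}[Achievability in Theorem~\ref{thm:main} and Corollary~\ref{cor:hd}]
Fix $d$ in the stated region, $\epsilon>0$ and a large prime $p$. The schemes of Section~\ref{sec:det} have finitely many coefficients, which lie in a finite extension of $\F_p$. A slot over an extension of degree $k$ amounts to $k$ slots over $\F_p$, because $\hat H$ has entries in $\F_p$.

By Lemma~\ref{lem:emul}, these fixed schemes can be repeated within one Gaussian channel use so that user $j$ conveys $(\eta_p(d_j-\epsilon)-o(1))\log P$ bits, where
\[
\eta_p=\frac{p^D\log p}{(n_p+2)\log\Gamma}\longrightarrow1\qquad(p\to\infty).
\]
The relay forwards the differences in the next channel use, as in Section~\ref{sec:down}.

With independent uniform inputs, each user then has a memoryless channel to its partner whose symbol error probability vanishes as $P\to\infty$. By Fano's inequality, independent random outer codes achieve a fraction $1-o(1)$ of the above rates. Let $P\to\infty$, then $p\to\infty$, then $\epsilon\to0$. For a half-duplex relay, apply the same argument to groups of channel uses that are divided between the two hops in the required proportion.
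\end{proof}

\section{Upper-bound}\label{sec:conv}

In this section $H$ and $G$ are generic, which excludes only a null set. We extract a solution of \eqref{eq:a}--\eqref{eq:c} for each hop from an arbitrary sequence of codes. The following lemma converts entropies into dimensions.

\begin{lemma}\label{lem:bl}
Let $f$ be a monotone function on the subspaces of a finite-dimensional space $\cV$, with $0\le f(U)\le\dim U$ and
\[
f(U+U')+f(U\cap U')\le f(U)+f(U').
\]
For any subspaces $U_1,\dots,U_K$ there is a random subspace $E$, taking finitely many values, such that
\[
\Ex\dim(\cV/E)\ge f(\cV),\qquad \Ex\dim\bigl((U_i+E)/E\bigr)\le f(U_i)\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bl}.
\end{proof}

\subsection{Preliminaries}

Take a sequence $P\to\infty$ and codes of lengths $n=n(P)$, with vanishing error probability and $R_j/\log P\to d_j$.

We first make the outputs discrete, using a layered dithered quantizer as in~\cite{Wilson}. A real Gaussian variable of variance $1/2$ has the law of $\sigma$ times a uniform variable on $[-1/2,1/2]$, where $\sigma/\sqrt2$ is an independent chi variable with three degrees of freedom. If $u$ is uniform on $[0,1]$, then
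\[
\sigma\bigl(\lfloor v/\sigma+u\rfloor-u+1/2\bigr)
\]
has the law of $v$ plus this Gaussian noise. Generate every real output in this way, with a fresh pair $(\sigma,u)$. The joint law of messages, inputs and outputs is unchanged.

Let $\mathcal N$ be the collection of all pairs $(\sigma,u)$. It is independent of $W$, and given $\mathcal N$ every signal is a function of $W$. Given $\mathcal N$ and $\lfloor v\rfloor$, an output takes at most $2+1/\sigma$ values, and $\Ex\log(2+1/\sigma)<\infty$. Thus an output has bounded entropy given $\mathcal N$ and the integer part of its noiseless value.

The symbols $\sH$ and $\sI$ denote entropy and mutual information conditioned on $\mathcal N$, divided by $n\log P$, in the limit along a fixed non-principal ultrafilter. Sums over time are taken before the limit. These quantities are at most $\sum_jd_j$, so the limits exist. A signal without a time index denotes its whole sequence.

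Write $[v]_\tau=\lfloor P^{-\tau/2}v\rfloor$, applied to real and imaginary parts. Suppose that $\hat v[t]$ is a function of $V[t]$ and $\mathcal N$, and that the scalar sequence $v-\hat v$ has average power $O(P^{\tau'})$. The maximum entropy bound for integer variables, with concavity over $t$, gives
\begin{equation}\label{eq:Q}
\sum_t\sH\bigl([v[t]]_\tau\,\big|\,V[t]\bigr)\le(\tau'-\tau)^+ .
\end{equation}
In particular, the entropy of a quantized family of linear forms depends only on their span. As a function of that span it is monotone and submodular.

\subsection{Uplink}

Let $\xi=P^{\alpha/2}x$, and let $\xi_j$ be the part sent by user $j$. For $0\le l\le L$ define
\[
T_{j,l}[t]=\bigl([\xi_j[t]]_{\tau_k}\bigr)_{k\ge l},\qquad
O_l[t]=\bigl(y_R[t],(T_{j,l}[t])_j\bigr),\qquad
X_j(l)=d_j-\sum_t\sH\bigl(T_{j,l}[t]\,\big|\,O_l^{t-1}\bigr).
\]
Thus $O_l$ reveals the relay's output together with all digits above layer $l$, and $O_{l-1}$ contains $O_l$.

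Even for adaptive users, $\xi_j[t]$ is a function of $W_j$, $y_R^{t-1}$ and $\mathcal N$. The chain rule therefore gives $\sI(W_j;O_l)\ge d_j-X_j(l)$. By Fano's inequality, $\sH(W_{\bar j}|W_j,y_R)=0$. Hence
\begin{equation}\label{eq:u1}
\sH(W_{i(j)}|O_l)\le X_j(l).
\end{equation}
By~\eqref{eq:Q}, the relay's output adds at most $\sum_\nu(\tau_l-\beta_\nu)^+=\cum{b}{l}$ to the entropy of the digits. So $\sH(O_l)\le\sum_j(d_j-X_j(l))+\cum{b}{l}$. Since $\sH(O_l)=\sum_jd_j-\sH(W|O_l)$, we obtain
\begin{equation}\label{eq:u2}
\sum_jX_j(l)\le\cum{b}{l}+\sH(W|O_l).
\end{equation}
Also, by~\eqref{eq:Q} and because conditioning reduces entropy,
\begin{equation}\label{eq:u3}
X_j(L)=d_j,\qquad X_j(l)-X_j(l-1)\le w_la_j(l).
\end{equation}
At $l=0$, \eqref{eq:u1} and \eqref{eq:u2} give
\[
\sum_jX_j(0)\le\sum_i\sH(W_i|O_0)\le\tfrac12\sum_jX_j(0).
\]
Therefore $X_j(0)=0$ for all $j$, and $\sH(W|O_0)=0$.

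Now fix $l\ge1$, and let $\xi^{(l)}$ consist of the active coordinates of $\xi$. For a space $U$ of linear forms in these coordinates, put
\[
f(U)=\frac1{w_l}\,\sH\bigl([u\xi^{(l)}]_{\tau_{l-1}},\ u\text{ in a basis of }U\,\big|\,O_l\bigr).
\]
By~\eqref{eq:Q}, $f$ satisfies the hypotheses of Lemma~\ref{lem:bl}. The inactive user antennas, and the scaled noise at the active relay antennas, have power $O(P^{\tau_{l-1}})$. Hence $f$ vanishes on the row space of $H^{(l)}$. It therefore descends to the quotient by that row space, which is the dual $\cV$ of $\ker H^{(l)}$.

Let $U_i\subseteq\cV$ be spanned by the coordinates of pair $i$. The new digits of pair $i$ are part of $O_{l-1}$, and they are determined by $W_i$, $O_l$ and $\mathcal N$. Thus
\[
w_lf(\cV)=\sH(W|O_l)-\sH(W|O_{l-1}),\qquad
w_lf(U_i)\le\sH(W_i|O_l)-\sH(W_i|O_{l-1}).
\]

Apply Lemma~\ref{lem:bl} and take annihilators. This gives a random subspace $\mathcal L\subseteq\ker H^{(l)}$ whose projections $E_i$ onto the pairs satisfy $\Ex\dim\mathcal L\ge f(\cV)$ and $\Ex\dim E_i\le f(U_i)$. The spaces $E_i$ and $\sum_iH_i^{(l)}E_i$ form an alignment, and the latter has dimension at most $\sum_i\dim E_i-\dim\mathcal L$. Let $(s(l);r(l))$ be its expected type. Summing over layers, we get
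\begin{equation}\label{eq:u4}
\cum{r_i}{l}\le\sH(W_i|O_l),\qquad \sH(W|O_l)\le\cum{\textstyle\sum_ir_i-s}{l}.
\end{equation}

Finally, define the loads by $\cum{\lambda_j}{l}=\min_{k\ge l}X_j(k)$. Then~\eqref{eq:a} follows from~\eqref{eq:u3}. Since $\cum{r_i}{l}$ is non-decreasing in $l$, \eqref{eq:b} follows from \eqref{eq:u1} and \eqref{eq:u4}. Condition~\eqref{eq:c} follows from \eqref{eq:u2} and \eqref{eq:u4}. Hence $d\in\mathcal H(\alpha,\beta)$.

\subsection{Downlink}

We omit the tildes and redefine the auxiliary variables. Let $\xi=P^{-\beta/2}x_R$, and let $g_c$ be column $c$ of $G$. Put
\[
O_{j,l}=\bigl([g_c^T\xi]_{-\tau_k}:\ c\text{ an antenna of }j,\ k\le l,\ \tau_k\le\alpha_c\bigr),\qquad
O_{i,l}=(O_{A_i,l},O_{B_i,l}).
\]
Let $\Xi_l$ consist of all $O_{j,l}$ together with $[\xi]_{-\tau_k}$ for $k\le l$. These variables grow with $l$, and $\sH(\Xi_0)=0$.

Define $X_j(l)=\sI(W_{i(j)};O_{j,l})$, and define the loads by $\cum{\lambda_j}{l}=X_j(l)$. By~\eqref{eq:Q},
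\begin{equation}\label{eq:d1}
0\le w_l\lambda_j(l)\le\sH(O_{j,l}|O_{j,l-1})\le w_la_j(l).
\end{equation}
Moreover $\sH(y_j|O_{j,L})=0$, so Fano's inequality gives $X_j(L)\ge d_{\bar j}$. This is~\eqref{eq:a} for $\bar d$.

Fix $l\ge1$. For subspaces $U\subseteq\cV=\C^{b(l)}$, put
\[
f(U)=\frac1{w_l}\,\sH\bigl([u^T\xi^{(l)}]_{-\tau_l},\ u\text{ in a basis of }U\,\big|\,\Xi_{l-1}\bigr).
\]
Again $f$ satisfies the hypotheses of Lemma~\ref{lem:bl}. Let $U_i$ be the column space of $G_i^{(l)}$. The inactive coordinates of $\xi$ have power at most $P^{-\tau_l}$, so
\[
w_lf(\cV)=\sH(\Xi_l|\Xi_{l-1}),\qquad w_lf(U_i)\le\sH(O_{i,l}|O_{i,l-1}).
\]
Take $E$ from Lemma~\ref{lem:bl}, and let $E_i$ be its preimage under $G_i^{(l)}$. Then $\dim((U_i+E)/E)=m_i(l)-\dim E_i$. The expected type $(s(l);r'(l))$ of this alignment satisfies
\begin{equation}\label{eq:d2}
\sH(\Xi_l|\Xi_{l-1})\le w_l\bigl(b(l)-s(l)\bigr),\qquad
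w_l\bigl(m_i(l)-r_i'(l)\bigr)\le\sH(O_{i,l}|O_{i,l-1}).
\end{equation}

To obtain~\eqref{eq:b} we must decrease $r'$. Consider
\[
\rho_i(l)=X_{A_i}(l)+X_{B_i}(l)-\sI(W_i;O_{i,l})
=\sI(O_{A_i,l};O_{B_i,l})-\sI(O_{A_i,l};O_{B_i,l}|W_i).
\]
The first expression shows that $\rho_i(l)\le X_j(l)$ for both users $j$ of the pair. In the second, the subtracted term is non-decreasing in $l$. Therefore, by \eqref{eq:d1} and \eqref{eq:d2},
\[
\rho_i(l)-\rho_i(l-1)\le\sH(O_{A_i,l}|O_{A_i,l-1})+\sH(O_{B_i,l}|O_{B_i,l-1})-\sH(O_{i,l}|O_{i,l-1})\le w_lr_i'(l).
\]

Define $r_i$ by $\cum{r_i}{l}=\max_{0\le k\le l}\rho_i(k)$, noting that $\rho_i(0)=0$. Then $0\le r_i(l)\le r_i'(l)$, so $(s(l);r(l))\in\Pi(b(l);m(l))$. Condition~\eqref{eq:b} holds because $X_j$ is non-decreasing. Since the $W_i$ are independent,
\[
\cum{\textstyle\sum_j\lambda_j-\sum_ir_i}{l}\le\sum_i\sI(W_i;O_{i,l})\le\sH(\Xi_l)\le\cum{b-s}{l}.
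\]
This is~\eqref{eq:c}. Hence $\bar d\in\mathcal H(\tilde\alpha,\tilde\beta)$, and Theorem~\ref{thm:main} is proved.

For a half-duplex relay, keep only the listening instants in the uplink argument and only the transmitting instants in the downlink argument. The right side of~\eqref{eq:Q}, and with it every width $w_l$ in the above inequalities, is multiplied by $\Delta$ or by $1-\Delta$, respectively. This proves Corollary~\ref{cor:hd}.

\section{Conclusion}\label{sec:conc}

We determined the GDoF region of the multi-pair bidirectional relay network for all antenna numbers, all per-antenna strength exponents and almost all constant channel matrices. In contrast to the single-antenna network, the cut-set bound can be loose, and the optimal scheme couples the signal levels. Adaptation at the users does not enlarge the region, and the uplink and downlink constraints have the same form.

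The approximation is to within $o(\log P)$, and we do not obtain a constant gap. We also do not treat exceptional channel matrices, or link exponents that do not split into a user term and a relay term. These cases remain for future work.

\appendices

\section{Proof of Lemma~\ref{lem:hall}}\label{app:hall}

Fix the subspaces $Z_g$, and write $Z_j$ for the one belonging to the one-way template of user $j$. An event is \emph{typical} if its probability tends to $1$ as $p\to\infty$, uniformly in these subspaces. Within a layer we write $H_i$, $m_i$, $a_j$ for $H_i^{(l)}$, $m_i(l)$, $a_j(l)$.

\subsection{Nesting of the layers}

Let $\cZ_l\subseteq\F^{b(l)}\oplus\bigoplus_i\F^{m_i}$ be spanned by the following vectors:
\begin{itemize}
\item $(\phi_0\gamma;\phi_1f_1,\dots,\phi_Kf_K)$, for every two-way template $g$, every $(\gamma;f)\in Z_g$, and every map $\phi$ of $g$ into $(l,H)$;
\item $(0;0,\dots,f_i,\dots,0)$ for every $f_i\in\F^{m_i}$, if $Z_{A_i}\ne0$;
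\item $(-H_if_i;0,\dots,f_i,\dots,0)$ for every $f_i\in\F^{m_i}$, if $Z_{B_i}\ne0$.
\end{itemize}
Put $\pi(\gamma;f)=\gamma+\sum_iH_iQ_{A_i}f_i$. By~\eqref{eq:rx}, $Y(l,H)=\pi\cZ_l$.

In passing from layer $l$ to layer $l-1$, some relay antennas become inactive and some user antennas become active. Delete the former coordinates from $\gamma$, and pad each $f_i$ with zeros in the latter. This operation commutes with $\pi$. It also takes maps of templates to maps of templates, so it takes $\cZ_l$ into $\cZ_{l-1}$. We can therefore define two kinds of thresholds, each equal to $0$ if no layer qualifies.
\begin{itemize}
\item Let $l_0$ be the largest $l$ with $Y(l,H)=\F^{b(l)}$. This equality then holds for every $l\le l_0$.
\item Let $\kappa_j=L$ if $Z_j\ne0$. Otherwise let $\kappa_j$ be the largest $l$ for which $\cZ_l\cap\ker\pi$ contains a vector with $Q_{\bar j}f_{i(j)}\ne0$. Such a vector then exists for every $l\le\kappa_j$.
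\end{itemize}

Fix $l$. Call pair $i$ \emph{free}, \emph{single} or \emph{full} according as none, one or both of its users have $\kappa_j\ge l$. Put $\Theta_i=I$ for a free pair and $\Theta_i=0$ for a full pair. For a single pair put $\Theta_i=Q_j$, where $j$ is the user with $\kappa_j\ge l$.

By the definition of the thresholds, the map $\Theta(\gamma;f)=(\Theta_if_i)_i$ on $\cZ_l$ vanishes on $\cZ_l\cap\ker\pi$. With $\cZ^\circ=\ker\Theta$, it follows that
\begin{equation}\label{eq:split}
\dim Y(l,H)=\operatorname{rank}\Theta+\dim\pi\cZ^\circ .
\end{equation}

\subsection{General position within a pair}

Let $\cZ^i$ be the subspace of $\cZ_l$ on which $\Theta_kf_k=0$ for all pairs $k\ne i$. Consider the ranks on $\cZ^i$ of the three maps
\[
\pi,\qquad(\gamma;f)\mapsto Q_{A_i}f_i,\qquad(\gamma;f)\mapsto(I-Q_{A_i})f_i .
\]
We claim that, typically, none of them increases when $Q_{A_i}$ is replaced by a conjugate over $\F$, with $\cZ^i$ held fixed.

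The choice of $(\Theta_k)_{k\ne i}$ depends on $H$, but there are at most $4^{K-1}$ possibilities. So it suffices to prove the claim for each fixed choice. Replace $H_i$ by $H_i\Lambda$, with $\Lambda$ uniform in $\mathrm{GL}_{m_i}(\F_p)$. This preserves the law of $H^{(l)}$. By the form of the generators, it changes $\cZ^i$ only through $f_i\mapsto\Lambda^{-1}f_i$. Its effect on the three ranks is thus that of replacing $Q_{A_i}$ by $\Lambda Q_{A_i}\Lambda^{-1}$. For fixed $H$, the ranks are maximal outside the zero set of a nonzero polynomial in $\Lambda$, whose degree is bounded independently of $p$. By the Schwartz--Zippel bound this set has probability $O(1/p)$, which proves the claim.

The claim has two consequences.

\emph{(i) For a single pair $i$ with $\kappa_j\ge l$, the range of $\Theta$ contains all of $Q_j\F^{m_i}$ in position $i$.}

This is clear from the generators if $Z_j\ne0$. Otherwise $\cZ_l\cap\ker\pi\subseteq\cZ^i$ contains a vector with $f_i\ne0$ and $Q_jf_i=0$. So $Q_j$ is not injective on the projection of $\cZ^i$ to $\F^{m_i}$. By the claim, its rank there is the smaller of $a_j$ and the dimension of that projection. Hence the rank is $a_j$.

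\emph{(ii) For a full pair $i$, the space $\pi\cZ^\circ$ contains the column space of $H_i$.}

Here $\cZ^i=\cZ^\circ$. Let $j$ be either user of the pair, and let $v\in Q_j\F^{m_i}$. If $Z_j\ne0$, the generators show that $H_iv\in\pi\cZ^\circ$. Otherwise take $\psi=(\gamma;f)\in\cZ^\circ\cap\ker\pi$ with $Q_{\bar j}f_i\ne0$. Choose $J=Q_jJQ_{\bar j}$ with $Jf_i=v$. For every $t\in\F$, the matrix $Q_{A_i}+tJ$ is a projection conjugate to $Q_{A_i}$. The corresponding map $\pi_t$ satisfies $\pi_t\psi=tH_iv$. If $H_iv\notin\pi\cZ^\circ$, then $\pi_t$ would have larger rank on $\cZ^\circ$ than $\pi$ for all but finitely many $t$. This contradicts the claim.

\subsection{Templates present in a slot}

Let $e=(s;r)$ be a vertex of $\Pi(b(l);m(l))$. Generic complex matrices have exactly one alignment of type $e$. Indeed, given two, their sum and their intersection are alignments whose types average to $e$. Since $e$ is a vertex, both have type $e$, and so the two alignments coincide.

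Having exactly one alignment of type $e$ is a first-order condition. By quantifier elimination for algebraically closed fields, it holds in every characteristic wherever a certain nonzero integer polynomial in the entries does not vanish. So $H^{(l)}$ typically has exactly one such alignment over $\F$. Being unique, this alignment is fixed by the Frobenius map and is defined over $\F_p$.

Let $\Omega$ be the variety whose points are a matrix together with an alignment of type $e$. It is a vector bundle over a product of Grassmannians. So it is irreducible and has $(1+o(1))p^{\dim\Omega}$ points over $\F_p$. Over $\C$, its projection to the matrices has a single point in the generic fiber, so $\dim\Omega=b(l)\sum_im_i$. Consequently $H^{(l)}$ with its alignment is uniform on $\Omega(\F_p)$, up to $o(1)$ in total variation.

Choose uniformly random bases over $\F_p$ that begin with bases of $E$ and of the $E_i$. In these bases
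\[
H_i=\begin{bmatrix}C_i&*\\0&*\end{bmatrix}.
\]
The entries of the $C_i$ and of the starred blocks are independent and uniform, up to $o(1)$ in total variation. The bases define a map $\phi$ of the template $g=(l,e,C)$ into $(l,H)$, all of whose components are injective.

Put $Z_g^0=\{\gamma:(\gamma;0)\in Z_g\}$. This space depends only on $C$, and the starred columns are independent of $C$. A uniform vector over $\F_p$ lies in a given proper subspace over $\F$ with probability at most $1/p$. So typically, for every set $\mathcal I$ of pairs,
\begin{equation}\label{eq:gen}
\dim\Bigl(\phi_0Z_g^0+\sum_{i\in\mathcal I}\operatorname{im}H_i\Bigr)\ge\min\Bigl\{b(l),\ \dim Z_g^0+\sum_{i\in\mathcal I}(m_i-r_i)\Bigr\}.
\end{equation}

\subsection{Summing over the layers}

Assume that the typical events above hold for all layers and vertices. Let $l>l_0$, and let $g=(l,e,C)$ be the template just constructed. The space $\pi\cZ^\circ$ is a proper subspace of $\F^{b(l)}$, and it contains $\phi_0Z_g^0$. By (ii) and~\eqref{eq:gen},
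\[
\dim\pi\cZ^\circ\ge\dim Z_g^0+\sum_{i\text{ full}}(m_i-r_i).
\]
The projection of $Z_g$ onto all the coordinates $f_i$ has dimension $\dim Z_g-\dim Z_g^0$. Dropping pair $i$ lowers this by at most $r_i$. Together with (i), this gives
\[
\operatorname{rank}\Theta\ge\sum_{i\text{ single}}\operatorname{rank}\Theta_i+\dim Z_g-\dim Z_g^0-\sum_{i\text{ not free}}r_i .
\]
Substituting both bounds into~\eqref{eq:split} yields
\[
\dim Y(l,H)\ge\dim Z_g+\sum_{j:\,\kappa_j\ge l}(a_j-r_{i(j)}).
\]

For every layer, let $\zeta(l)$ be the average of $\dim Z_g$ over the vertices $e$, with weights $\theta_{l,e}$. Averaging the last inequality and using $a_j(l)\ge\lambda_j(l)$, we get
\begin{equation}\label{eq:high}
\dim Y(l,H)\ge\zeta(l)+\sum_{j:\,\kappa_j\ge l}\bigl(\lambda_j(l)-r_{i(j)}(l)\bigr),\qquad l>l_0 .
\end{equation}
For $l\le l_0$ we have $\dim Y(l,H)=b(l)$ and $\zeta(l)\le s(l)+\sum_ir_i(l)$. So~\eqref{eq:c} gives
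\begin{equation}\label{eq:low}
\cum{\dim Y}{l_0}\ge\cum{\zeta}{l_0}+\sum_j\cum{\lambda_j-r_{i(j)}}{l_0}.
\end{equation}
Multiply~\eqref{eq:high} by $w_l$, sum over $l>l_0$, and add~\eqref{eq:low}. The result is
\[
\cum{\dim Y}{L}\ge\cum{\zeta}{L}+\sum_j\cum{\lambda_j-r_{i(j)}}{\max(l_0,\kappa_j)} .
\]
By~\eqref{eq:b}, every term of the last sum is non-negative. If $Z_j\ne0$, then $\kappa_j=L$ and the term equals $\omega_j$. The sum is therefore at least $\sum_j\omega_j\dim Z_j$.

Finally, $C$ is nearly uniform, so $\Ex\cum{\zeta}{L}$ equals $\sum_g\omega_g\dim Z_g+o(1)$, with the sum taken over the two-way templates. All quantities are bounded independently of $p$, so atypical events contribute $o(1)$. Taking expectations proves the lemma.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:bl}}\label{app:bl}

Call $(c_0,\dots,c_K)\in\mathbb R_+^{K+1}$ \emph{valid} if
\begin{equation}\label{eq:valid}
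\dim(\cV/E)\le c_0+\sum_ic_i\dim\bigl((U_i+E)/E\bigr)\qquad\text{for all subspaces }E .
\end{equation}
Only finitely many distinct inequalities occur here. By the separating hyperplane theorem, it suffices to show that every valid vector satisfies
\begin{equation}\label{eq:goal}
f(\cV)\le c_0+\sum_ic_if(U_i).
\end{equation}
Indeed, a separating functional has non-negative coefficients. Its constant term is non-negative, as is seen from $E=\cV$. Its coefficient on $f(\cV)$ is then positive, because $f\ge0$, and can be normalized to $1$.

Following~\cite{BCCT}, we use induction on $\dim\cV$. The case $\cV=0$ is trivial. The valid vectors form a polyhedron, and the right side of~\eqref{eq:goal} has non-negative coefficients. So it is enough to consider a vertex.

Suppose first that equality holds in~\eqref{eq:valid} for some $E\ne0,\cV$. The same vector is valid for $\cV/E$ with the images of the $U_i$. Subtracting the equality from the inequalities for subspaces of $E$ shows that $(0,c_1,\dots,c_K)$ is valid for $E$ with the subspaces $U_i\cap E$. Apply the induction hypothesis to $f$ on $E$, and to $f(\,\cdot+E)-f(E)$ on $\cV/E$. Adding the two results gives
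\[
f(\cV)\le c_0+\sum_ic_i\bigl(f(U_i\cap E)+f(U_i+E)-f(E)\bigr),
\]
and submodularity gives~\eqref{eq:goal}.

Otherwise, the only constraints that can be tight are the one for $E=0$ and those of the form $c_k\ge0$. At a vertex, at most one of $c_1,\dots,c_K$ is then nonzero, say $c_1$. Taking $E=U_1$ and $E=0$ in~\eqref{eq:valid} gives
\[
c_0\ge\dim(\cV/U_1)+(1-c_1)^+\dim U_1 .
\]
Hence $f(\cV)\le f(U_1)+\dim(\cV/U_1)\le c_1f(U_1)+c_0$.\hfill$\blacksquare$

\end{document}
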